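\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Decoding Binary Sources with One Digit of Each Probability:
Precision--Redundancy Relations for Arbitrary Coders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much a lossless encoder and decoder must learn about the
probabilities of a source when no coding algorithm is prescribed. We
show that $n$ symbols of any binary source, whose probabilities may
depend on the past, can be coded within $O(\log n)$ bits of the ideal
length by a code whose decoder reads at most \emph{one} binary digit of
each probability. We also give an explicit code with this property. Its
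randomized encoder runs in expected polynomial time, and its expected
excess length is $O(n^{1/2+\varepsilon})$ for any fixed $\varepsilon>0$.

For independent, uniformly distributed probabilities we determine the
optimal trade-off. Suppose that the encoder and the decoder ask, on
average, $W_e$ and $W_d\geqslant4$ yes/no questions about each
probability. Then the least redundancy $R$ per symbol of a
self-delimiting code satisfies
\begin{equation*}
1+nR\;\asymp\;1+n\,4^{-W_e}+\max\left\{\tfrac12\log_2n-W_d,\,0\right\}.
\end{equation*}
With an unrestricted encoder and $W_d\geqslant1$, the last term gives
$nR$ up to an additive constant. For fixed $W_d<1$, the redundancy per
symbol does not vanish.
\end{abstract}

\section{Introduction}
A coder that knows the probabilities of a source exactly can describe a
block $x$ of $n$ symbols in $-\log_2P(x)+O(1)$ bits. The expected excess
over $-\log_2P(x)$, divided by $n$, is the {\em redundancy\/} $R$ of the
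code.

Actual coders work with approximate probabilities, and the resulting
loss has been analyzed one algorithm at a time. See, for example,
\cite{WNC,HowardVitter} for arithmetic codes and
\cite{Duda,Kosolobov,YamamotoIwata} for asymmetric numeral systems and
their relatives. Reznik~\cite{Reznik} asked for a relation between
precision and redundancy that would apply to every algorithm. He showed
that $W\lesssim\eta\log_2(m/R)$ bits per probability suffice for an
$m$-ary source. Here $\eta=1$ in general, including adaptive designs,
and $\eta$ is smaller when a denominator can be tuned to a fixed source.
Since divergence is locally quadratic, plain rounding is known to give
$\eta=1/2$ when the probabilities stay away from zero.

In all these designs the encoder and the decoder use the same rounded
probabilities, so both need more precision as $R$ decreases. Nothing in
the definition of a code forces this symmetry. We therefore let each
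party examine the probabilities as it pleases, count what it examines,
and ask:
\begin{itemize}
\item {\em Must every encoder, and must every decoder, learn of the
order of $\log(1/R)$ bits about each probability?}
\item {\em What is the least redundancy for a given block length and
given precisions of the two parties?}
\end{itemize}
We treat the general case, in which every symbol has its own
probability. When these probabilities are independent and uniform, the
encoder has $\eta=1/2$, whatever algorithm and number representation it
uses. The decoder has $\eta=0$: for every binary source, one digit per
symbol is enough to make $R$ vanish, even with polynomial-time coding.
For independent uniform probabilities we also answer the second
question, with the accuracy stated in Corollary~\ref{cor:law}.

Several of our tools are known. Tossing a biased coin by reading one
random digit of its bias is a classical device
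\cite{KnuthYao,Flajolet}. Sending the index of a suitable entry of a
random list is standard in channel simulation \cite{Harsha,LiElGamal}.
The closest models known to us are source coding with costly side
information at the decoder \cite{PermuterWeissman} and with distortion
side information at the encoder \cite{Martinian}. They concern limiting
rates for i.i.d.\ data, and in that setting the bare fact that $R\to0$
with one digit is within reach of their random coding arguments. Our
explicit code is a polar code \cite{Arikan}, used as in lossy
compression \cite{KoradaUrbanke} and channel simulation \cite{Sriramu}.
Its exponent $1/2+\varepsilon$ comes from large random kernels, as in
\cite{Fazeli,GRY,WangDuursma}. We adapt that method to arbitrary
unequal probabilities that the decoder does not know, and we remove the
need for shared randomness.

Two neighboring problems differ from ours. In
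\cite{BravermanJuba,AdlerTang} the decoder holds \emph{incorrect}
probabilities, whereas ours obtains a few correct digits. The bounds of
\cite{DraperSaad} concern the working memory of random samplers, a
resource that we do not limit.

Section~2 defines the model and states the results. Section~3 discusses
their meaning for coder design and what remains open. The proofs are
collected in Appendix~A.

\section{Definitions and Main Results}
Logarithms are binary, $h$ is the binary entropy function,
$y^+=\max\{y,0\}$, and $n\geqslant2$.

A binary source emits a block $x=x_1\ldots x_n$. By $p_t$ we denote the
conditional probability that $x_t=1$. It may be any function of
$x_1\ldots x_{t-1}$. We write
\begin{equation*}
p_t(1)=p_t,\qquad p_t(0)=1-p_t,\qquad P(x)=\prod_{t=1}^np_t(x_t)\,.
\end{equation*}
Each probability comes with a fixed binary expansion
$p_t=\sum_{i\geqslant1}d_i(p_t)2^{-i}$.

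A {\em probe\/} is a measurable yes/no question about one probability.
Our codes only ask for binary digits. Our lower bounds allow all probes,
so they also cover floating-point, logarithmic and rational
representations.

A {\em code\/} consists of an encoder and a decoder. Both know $n$, and
both learn about the source only through probes, which they choose
adaptively. The encoder sees $x$, may toss private coins, and outputs a
binary word $C$. The decoder is deterministic. Given any infinite bit
stream that begins with $C$, it must output $x$ and the length $|C|$.
Thus the code is self-delimiting, makes no errors, and uses no shared
randomness. Unless a running time is stated, computation is
unrestricted.

\subsection{Upper Bounds for Arbitrary Sources}
Our first result holds for every source and every block.

\begin{theorem}\label{th:log}
For every $n$ there is a deterministic code such that, for every binary
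source and every $x$,
\begin{equation}
|C|\leqslant-\log P(x)+2\log n+2\log\log(2n)+O(1)\,.
\end{equation}
The decoder reads at most one digit of each of $p_1,\ldots,p_n$. The
encoder reads the first $\lceil\log n\rceil$ digits of each.
\end{theorem}

This code uses an exponentially long list. To obtain an efficient one,
we need a short description of a random vector whose biases are known
only to the encoder.

\begin{lemma}\label{lem:sim}
Fix $\varepsilon>0$. There are a randomized algorithm and a
deterministic self-delimiting decoding map $D_n$ with the following
property. Given rational $\theta_1,\ldots,\theta_n\in[0,1]$, the
algorithm outputs, in expected polynomial time, a word $M$ such that
$u=D_n(M)\in\{0,1\}^n$ satisfies $\Pr(u_t=1)=\theta_t$ for every $t$,
and
\begin{equation}
\E|M|\leqslant\sum_{t=1}^n\bigl(1-h(\theta_t)\bigr)
+O_\varepsilon\left(n^{1/2+\varepsilon}\right).
\end{equation}
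The map $D_n$ does not depend on the $\theta_t$ and is computable in
time $n(\log n)^{O(1)}$.
\end{lemma}

The bits $u_t$ are not claimed to be independent. Only their marginal
laws matter to us, and this is why shared randomness can be avoided.

\begin{theorem}\label{th:poly}
Fix $\varepsilon>0$. There is an explicit code such that, for every
binary source and every $x$,
\begin{equation}
\E|C|\leqslant-\log P(x)+O_\varepsilon\left(n^{1/2+\varepsilon}\right),
\end{equation}
where the expectation is over the encoder's coins. The encoder runs in
expected polynomial time. The decoder runs in time $n(\log n)^{O(1)}$
and reads at most one digit of each of $p_1,\ldots,p_n$. When $x$ is
drawn from the source, it reads digit $i$ of $p_t$ with probability at
most $2^{-i}$.
\end{theorem}

By the last statement, a decoder that must obtain digits in order, from
the most significant one, needs at most two per symbol on average.

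Both theorems extend to an $m$-ary source presented as a cascade of
$\lceil\log m\rceil$ binary decisions per symbol. One replaces $n$ by
$n\lceil\log m\rceil$, and the decoder reads at most one digit per
decision.

\subsection{Precision vs Redundancy}
Lower bounds require probabilities that cannot be built into the code.
In the {\em uniform model\/}, $p_1,\ldots,p_n$ are drawn independently
and uniformly from $[0,1]$. The symbols $X_t$ are then drawn
independently with these probabilities. A code has to work for almost
every $p=(p_1,\ldots,p_n)$, and its redundancy is
\begin{equation}
R=\frac1n\,\E\bigl[\,|C|+\log P(X)\,\bigr]\geqslant0\,.
\end{equation}

Let $R^*(W_e,W_d)$ be the infimum of $R$ over codes whose encoder and
decoder make at most $nW_e$ and $nW_d$ probes on average. In counting
the decoder's probes, we let fair random bits follow $C$. The value
$W_e=\infty$ means that the encoder is given $p$ exactly. Lower bounds
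in this model apply, in particular, to every code that works for all
sources.

\begin{theorem}\label{th:lower}
In the uniform model, for all $W_e,W_d\geqslant0$,
\begin{align}
R^*(W_e,W_d)&\geqslant4^{-W_e}/128\,,\label{eq:enc}\\
nR^*(W_e,W_d)&\geqslant\tfrac12\log n-W_d-O(1)\,,\label{eq:dec}\\
R^*(W_e,W_d)&\geqslant\bigl((1-W_d)^+\bigr)^2/16\,.\label{eq:one}
\end{align}
\end{theorem}

Thus neither the single digit nor the logarithmic order of the excess
in Theorem~\ref{th:log} can be improved. The next result matches
(\ref{eq:enc}) and (\ref{eq:dec}).

\begin{theorem}\label{th:upper}
In the uniform model, for $W_d\geqslant1$,
\begin{equation}
nR^*(\infty,W_d)\leqslant\left(\tfrac12\log n-W_d\right)^++O(1)\,.
\label{eq:up1}
\end{equation}
For $W_d\geqslant4$ and $W_e\geqslant0$,
\begin{equation}
nR^*(W_e,W_d)\leqslant\left(\tfrac12\log n-W_d\right)^+
+O\left(1+n\,4^{-W_e}\right).\label{eq:up2}
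\end{equation}
\end{theorem}

The implied constants in both theorems are absolute. Together they give
the relation that we were looking for.

\begin{corollary}\label{cor:law}
In the uniform model,
\begin{align*}
nR^*(\infty,W_d)&=\left(\tfrac12\log n-W_d\right)^++O(1)
&&(W_d\geqslant1)\,,\\
1+nR^*(W_e,W_d)&\asymp1+n\,4^{-W_e}+\left(\tfrac12\log n-W_d\right)^+
&&(W_d\geqslant4)\,.
\end{align*}
\end{corollary}

Each party needs about $\frac12\log n$ probes per symbol if the total
excess $nR$ is to stay bounded. Below that point their roles differ
sharply. Taking one probe per symbol away from the encoder multiplies
its share of the excess by about four. Taking one away from the decoder
adds about one bit to the whole block.

If decoding errors are allowed, the encoder can avoid (\ref{eq:enc}) by
Slepian--Wolf coding \cite{SlepianWolf}, which needs no probes at the
encoder. The burden then passes to the decoder.

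\begin{corollary}\label{cor:err}
In the uniform model, suppose that a fixed-length code has block error
probability $P_{\rm err}$ and makes on average $nW_e$ and $nW_d$ probes.
Then its redundancy satisfies
\begin{equation*}
R+P_{\rm err}+1/n\geqslant4^{-(W_e+W_d)}/128\,.
\end{equation*}
\end{corollary}

\section{Conclusions}
In the uniform model, the rule $W\approx\frac12\log(1/R)$ binds every
lossless encoder. It does not bind decoders. For any binary source, one
digit per symbol allows $R=O(\log n/n)$, and it allows
$R=O(n^{-1/2+\varepsilon})$ with efficient algorithms.

This may be useful when data are encoded once and decoded many times,
and probabilities are computed on demand at a cost that grows with their
accuracy. For instance, let $p_t$ be a ratio of two frequency counters.
The decoder of Theorem~\ref{th:poly} performs on average at most two
steps of binary long division on them, however small the target
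redundancy is.

The results have limits. They count the digits that are consulted, and
do not reduce the memory needed to store a table of probabilities. The
digit that is consulted must be correct. The codes work on whole blocks,
and the constants in Theorem~\ref{th:poly} grow quickly as $\varepsilon$
decreases. We do not know whether the logarithmic excess of
Theorem~\ref{th:log} can be reached in polynomial time with a bounded
number of decoder probes per symbol.

\appendix
\section{Proofs}

\subsection*{A sampling rule, and Theorem \ref{th:log}}
Put $a=\lceil\log n\rceil$ and $w=2a+1$. A {\em seed\/} is a word
$(u',u'',b)\in\{0,1\}^a\times\{0,1\}^a\times\{0,1\}$. It produces a
symbol from $p_t$ as follows. If $u'$ or $u''$ consists of zeros, the
symbol is $b$. Otherwise it is $d_i(p_t)$, where $i$ is the position of
the first $1$ in $u''$.

A uniform seed reads digit $i\leqslant a$ with probability
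$(1-2^{-a})2^{-i}$, and reads nothing with probability
$2^{-a}(2-2^{-a})$. Let $q_t(y)$ be the probability that it produces
$y$. The sum of $2^{-i}$ over those $i\leqslant a$ with $d_i(p_t)=y$ is
at least $p_t(y)-2^{-a}$. Therefore
\begin{equation}
q_t(y)\geqslant(1-2^{-a})\,p_t(y)\,,\qquad q_t(y)\geqslant2^{-a-1}\,.
\label{eq:q}
\end{equation}

Given $x$, let $S_t\subseteq\{0,1\}^w$ be the set of seeds that produce
$x_t$. Since $(1-1/n)^n\geqslant1/4$, the density $q$ of the box
$S=S_1\times\cdots\times S_n$ satisfies
\begin{equation}
-\log q=\sum_t\bigl(w-\log|S_t|\bigr)\leqslant-\log P(x)+2\,.
\label{eq:box}
\end{equation}
From any point of $S$ the decoder recovers $x_1,x_2,\ldots$ in turn,
reading at most one digit for each. So it is enough to describe some
point of $S$ to a decoder that does not know $S$.

Put $\Lambda=n(a+1)$. The set $S_t$ is determined by $x_t$ and the first
$a$ digits of $p_t$. Hence there are at most $2^\Lambda$ boxes, and each
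has density $q\geqslant2^{-\Lambda}$. A list of independent uniform
points misses a given box in its first $\lceil\Lambda/q\rceil$ entries
with probability at most $e^{-\Lambda}$. By the union bound, some fixed
list meets every box at an index
$j\leqslant2\Lambda/q\leqslant2^{2\Lambda}$.

The encoder writes $\lfloor\log j\rfloor$ in a field of
$\log\Lambda+O(1)$ bits, followed by the $\lfloor\log j\rfloor$ lower
bits of $j$. The length is at most $-\log q+2\log\Lambda+O(1)$. With
(\ref{eq:box}), this proves Theorem~\ref{th:log}. \qed

\subsection*{One step of polarization}
For $\theta\in[0,1]$ put $Z(\theta)=2\sqrt{\theta(1-\theta)}$ and
$T(\theta)=|1-2\theta|$. We use the standard inequalities
\begin{equation}
1-T\leqslant Z\,,\qquad h\leqslant Z=\sqrt{1-T^2}\leqslant\sqrt{2(1-T)}\,.
\label{eq:ZT}
\end{equation}

Let $Y_1,\ldots,Y_k$ be independent random variables in $[0,1]$, with
arbitrary laws. Given $Y$, let $V\in\F_2^k$ have independent coordinates
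with $\Pr(V_i=1)=Y_i$. Let $G$ be a uniform invertible $k\times k$
matrix over $\F_2$, independent of $(Y,V)$. Define
\begin{gather*}
\Theta_j=\Pr\bigl((GV)_j=1\mid Y,G,(GV)_{<j}\bigr),\qquad
z_j=\E Z(\Theta_j),\qquad\tau_j=\E T(\Theta_j),\\
z=\frac1k\sum_i\E Z(Y_i),\qquad\tau=\frac1k\sum_i\E T(Y_i)\,.
\end{gather*}
The following lemma is a version, for unequal inputs, of the local
polarization estimates in \cite{GRY,WangDuursma}.

\begin{lemma}\label{lem:step}
For every $\alpha\in(0,1/2)$ and all $k\geqslant k_0(\alpha)$,
\begin{equation*}
\sum_{j=1}^k\min\{z_j,\tau_j\}^\alpha\leqslant
k^{1/2+3\alpha}\min\{z,\tau\}^\alpha\,.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $V$ given $Y$. For $s\in\F_2^{j-1}$ and
$b\in\F_2$, let $\pi_{sb}$ be the $\pi$-measure of
$\{v:(Gv)_{\leqslant j}=(s,b)\}$. Then
\begin{equation*}
z_j=\E\sum_s2\sqrt{\pi_{s0}\pi_{s1}}\,,\qquad
\tau_j=\E\sum_s|\pi_{s0}-\pi_{s1}|\,.
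\end{equation*}
For each $f\neq0$, the vector $Gf$ is uniform among the nonzero vectors.
So is each nontrivial linear combination of the rows $g_1,\ldots,g_k$ of
$G$.

\emph{Case 1: $\min\{z,\tau\}=z\leqslant1/k$.} Let $A_j$ be the set of
$f$ with $(Gf)_{\leqslant j}=(0,\ldots,0,1)$. Subadditivity of the
square root gives
\begin{equation*}
\sum_s2\sqrt{\pi_{s0}\pi_{s1}}\leqslant
\sum_{f\in A_j}\sum_v\sqrt{\pi(v)\pi(v+f)}
=\sum_{f\in A_j}\ \prod_{i:f_i=1}Z(Y_i)\,.
\end{equation*}
A nonzero $f$ lies in $A_j$ with probability at most $2^{1-j}$. Hence
\begin{equation*}
z_j\leqslant2^{1-j}\Bigl(\prod_i\bigl(1+\E Z(Y_i)\bigr)-1\Bigr)
\leqslant2^{1-j}\left(e^{kz}-1\right)\leqslant4kz\,2^{-j}\,.
\end{equation*}
So $\sum_jz_j^\alpha\leqslant(4kz)^\alpha/(2^\alpha-1)$, which suffices
for large $k$.

\emph{Case 2: $\min\{z,\tau\}=\tau\leqslant1/k$.} Put
$\hat\pi(f)=\sum_v\pi(v)(-1)^{f\cdot v}$, so that
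$|\hat\pi(f)|=\prod_{i:f_i=1}T(Y_i)$. Fourier inversion gives
\begin{equation*}
\pi_{s0}-\pi_{s1}=2^{1-j}\sum_{c\in\F_2^{j-1}}(-1)^{c\cdot s}\,
\hat\pi\Bigl(g_j+\sum_{i<j}c_ig_i\Bigr).
\end{equation*}
Therefore
$\tau_j\leqslant2^{j-1}(e^{k\tau}-1)/(2^k-1)\leqslant4k\tau\,2^{-(k+1-j)}$,
and we finish as in Case~1.

\emph{Case 3: $\min\{z,\tau\}>1/k$.} The variable $I=-\log\pi(V)$ is a
sum of $k$ independent nonnegative terms. Each exceeds $y$ with
probability at most $2^{1-y}$, so their moments are uniformly bounded.
With $\mu=\E I$, it follows that $\E(I-\mu)^{2l}=O_l(k^l)$ for every
integer $l\geqslant1$. Put
\begin{equation*}
\Delta=k^{1/2+\alpha},\qquad
\delta=\Pr(|I-\mu|>\Delta)+2^{1-\Delta/2}\,.
\end{equation*}
By Markov's inequality, $\delta$ decreases faster than any power of $k$,
uniformly in the laws of the $Y_i$.

Suppose that $j\geqslant\mu+2\Delta$. At most $2^{\mu+\Delta}$ vectors
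have $\pi(v)\geqslant2^{-\mu-\Delta}$. Each of them, if different from
$V$, satisfies $(Gv)_{<j}=(GV)_{<j}$ with probability at most $2^{1-j}$.
So $V$ can be guessed from $Y,G,(GV)_{<j}$ with error probability at
most $\delta$. Hence $\E\min\{\Theta_j,1-\Theta_j\}\leqslant\delta$, and
$z_j\leqslant2\sqrt\delta$.

Suppose that $j\leqslant\mu-2\Delta$. Let $\pi'$ be the restriction of
$\pi$ to the vectors with $\pi(v)\leqslant2^{-\mu+\Delta}$. The expected
mass removed is $\Pr(I<\mu-\Delta)$. Expand
$\sum_s(\pi'_{s0}-\pi'_{s1})^2$ and average over $G$. For $v\neq v'$,
the coefficient of $\pi'(v)\pi'(v')$ is $-1/(2^k-1)<0$. The average is
therefore at most $\sum_v\pi'(v)^2\leqslant2^{-\mu+\Delta}$. By the
Cauchy--Schwarz inequality,
\begin{equation*}
\tau_j\leqslant\Pr(I<\mu-\Delta)+\sqrt{2^{j-1}\,2^{-\mu+\Delta}}
\leqslant\delta\,.
\end{equation*}

At most $4\Delta+1$ indices $j$ remain. For large $k$, the sum in the
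lemma is thus at most $4\Delta+1+k(2\sqrt\delta)^\alpha\leqslant5\Delta$.
In the present case
$5\Delta\leqslant5k^{1/2+2\alpha}\min\{z,\tau\}^\alpha$, which suffices.
\end{proof}

\subsection*{Lemma \ref{lem:sim}}
We may assume that $\varepsilon<1$. Put $\alpha=\varepsilon/6$, and fix
a power of two $k\geqslant\max\{4,k_0(\alpha)\}$. Pad the input with
entries $1/2$ to a length $N_0<kn$ that is a power of $k$. This does not
change
\begin{equation*}
J(\theta)=\sum_t\bigl(1-h(\theta_t)\bigr).
\end{equation*}

\emph{The algorithm.} A call receives a vector $\theta$ of length $N$,
writes some bits, and returns $u\in\{0,1\}^N$. Let $\bar Z$ and $\bar T$
be the averages of $Z$ and $T$ over its entries. The call is a
\emph{leaf} if $N=1$, or $\bar T\leqslant N_0^{-2}$, or
$\bar T\geqslant1-N_0^{-2}$. Otherwise it is \emph{internal}. The first
bit written tells which.

A leaf draws a single uniform $\xi\in(0,1)$ and sets $u_t=1$ exactly
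when $\xi<\theta_t$. It writes one bit telling whether all the $u_t$ are
equal. It then writes their common value if they are, and all $N$ bits
if they are not.

An internal call proceeds as follows.
\begin{enumerate}
\item Arrange $\theta$ in an array with $k$ columns and $N/k$ rows.
Rotate each column by an independent uniform cyclic shift. Draw a
uniform invertible matrix $G$. Write down the shifts and $G$, in fixed
fields of at most $k\log N_0+k^2$ bits in total.
\item For each row $g$, let $V_g$ denote a vector of independent bits
with the biases in that row. For $j=1,\ldots,k$ in turn, make a
recursive call, with fresh coins, on the vector with entries
\begin{equation*}
\theta^{(j)}_g=\Pr\bigl((GV_g)_j=1\mid
(GV_g)_{<j}=(v_{g,1},\ldots,v_{g,j-1})\bigr).
\end{equation*}
Denote the bits that it returns by $v_{g,j}$, $1\leqslant g\leqslant N/k$.
\item Fill row $g$ with $G^{-1}v_g$, undo the rotations, and return the
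result.
\end{enumerate}
The written bits can be parsed, and step~3 repeated, without knowing
$\theta$. Discarding the padded coordinates then defines $D_n$. There
are $O(\log n)$ levels, each returning at most $N_0$ bits, so $D_n$
takes time $n(\log n)^{O(1)}$.

\emph{Marginal laws.} We show by induction on $N$ that
$\Pr(u_t=1)=\theta_t$. This is clear at a leaf. At an internal call, fix
the shifts and $G$. Given everything that precedes the $j$th recursive
call, $v_{g,j}$ equals $1$ with probability $\theta_g^{(j)}$. This
number depends only on $v_{g,1},\ldots,v_{g,j-1}$. Thus the conditioning
events in step~2 have positive probability, and each $v_g$ has the law
of $GV_g$. So $G^{-1}v_g$ has the law of $V_g$, as required.

By the chain rule for entropy in each row, we also obtain
\begin{equation}
\E\sum_{j=1}^kJ\bigl(\theta^{(j)}\bigr)=J(\theta)\,.\label{eq:cons}
\end{equation}

\emph{Number of calls.} Give each call the weight
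$\psi=\min\{\bar Z,\bar T\}^\alpha\leqslant1$. After the random shifts,
the entries of any fixed row are independent, and each is uniform over
its column. Hence $\theta_g^{(j)}$ has the law of $\Theta_j$ in
Lemma~\ref{lem:step}, with $z=\bar Z$ and $\tau=\bar T$. The function
$\min\{z,\tau\}^\alpha$ is concave, so the $j$th recursive call has
expected weight at most $\min\{z_j,\tau_j\}^\alpha$.

By Lemma~\ref{lem:step}, the calls at depth $d$ have expected total
weight at most $k^{d(1/2+3\alpha)}$. By (\ref{eq:ZT}), an internal call
has $\psi>N_0^{-2\alpha}$. Summing over $d<\log_kN_0$ shows that the
expected number of internal calls is at most $N_0^{1/2+5\alpha}$.

\emph{Length.} A leaf writes at most $J(\theta)+4$ bits on average. To
see this, suppose first that $\bar T\leqslant N_0^{-2}$. The $u_t$ are
not all equal with probability
$\max\theta_t-\min\theta_t\leqslant N\bar T$, so the expected length is
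at most $3+N^2\bar T\leqslant4$. In the other two cases the length is at
most $N+2$, and $\sum_th(\theta_t)\leqslant2$ by (\ref{eq:ZT}) and
concavity of the square root.

By (\ref{eq:cons}), the expected sum of $J$ over the leaves equals $J$
of the input. Each internal call writes $O_\varepsilon(\log n)$ bits and
makes $k$ calls. Therefore
$\E|M|\leqslant J(\theta)+O_\varepsilon(n^{1/2+5\alpha}\log n)$, which
is the claimed bound.

\emph{Encoding time.} Represent each bias by a pair of nonnegative
integer weights. The weights passed to a recursive call are sums of at
most $2^k$ products of $k$ current weights. If the input weights have
$B$ bits, those at depth $d$ have at most
$k^d(B+2)\leqslant N_0(B+2)$ bits. There are at most $2N_0$ calls, and
all tests are comparisons of rationals. The digits of $\xi$ are
generated only as needed. So the expected time is polynomial. \qed

\subsection*{Theorem \ref{th:poly}}
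Take the sets $S_t$ from the proof of Theorem~\ref{th:log}. They can be
listed, since $2^w=O(n^2)$. Let $U_t$ be uniform on $S_t$. The encoder
builds seeds $u_1,\ldots,u_n$ one coordinate at a time. For
$l=1,\ldots,w$ it applies Lemma~\ref{lem:sim}, with $\varepsilon/2$ in
place of $\varepsilon$, to
\begin{equation*}
\theta_t=\Pr\bigl(U_{t,l}=1\mid U_{t,<l}=u_{t,<l}\bigr),
\end{equation*}
and takes the resulting vector as $(u_{1,l},\ldots,u_{n,l})$. The
codeword is the concatenation of the $w$ descriptions.

By induction on $l$, each $u_t$ is uniform on $S_t$. Every halting run
of the encoder has positive probability, so $u_t\in S_t$ on every such
run, and decoding is correct. By the chain rule,
\begin{equation*}
\E|C|\leqslant\sum_t\bigl(w-\log|S_t|\bigr)
+O_\varepsilon\left(w\,n^{1/2+\varepsilon/2}\right),
\end{equation*}
and (\ref{eq:box}) gives the bound on the length.

Given $x$, digit $i\leqslant a$ of $p_t$ is read with probability
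$(1-2^{-a})2^{-i}/q_t(x_t)$ if $d_i(p_t)=x_t$, and is not read
otherwise. Averaging over $x_t$ given the past, and using (\ref{eq:q}),
gives at most $2^{-i}$. Later digits are never read. \qed

\subsection*{Theorem \ref{th:lower}}
Write $r=|C|+\log P(X)$, so that $\E r=nR$. We may assume that this is
finite. The answers to a sequence of probes confine $p$ to a product set
$B=B_1\times\cdots\times B_n$. We write $\beta_t$ for the Lebesgue
measure of $B_t$, and $|B|=\prod_t\beta_t$.

\emph{The encoder.} Let $W_e<\infty$. Since $4^{-W}$ is convex in $W$,
it is enough to prove (\ref{eq:enc}) with the encoder's coins fixed. For
each $x$, its possible runs then partition almost all of $[0,1]^n$ into
product sets $B$. On each of them the length $\ell(x,B)$ of the codeword
is constant. Let $\bar P(x,B)$ be the average of $P(x)$ over $p\in B$.
Then
\begin{equation*}
nR=\E\log\bigl(2^{\ell}\bar P\bigr)+\E\log\bigl(P(X)/\bar P\bigr).
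\end{equation*}
Kraft's inequality, integrated over $p$, gives
$\E[2^{-\ell}/\bar P]=\sum_{x,B}|B|\,2^{-\ell(x,B)}\leqslant1$. So the
first term is nonnegative by Jensen's inequality.

The second term is the expected divergence of the law of $p$ given
$(X,B)$ from the uniform law on $B$. Both are product laws. Under the
uniform law, $y=p_t(x_t)$ is uniform on a set of measure $\beta_t$. Its
mean $\bar y$ is at most $1$, and $\E|y-\bar y|\geqslant\beta_t/4$. The
conditional law has relative density $y/\bar y$, so the total variation
distance between the two is at least $\beta_t/8$. Pinsker's inequality
yields
\begin{equation}
nR\geqslant\frac1{32}\,\E\sum_t\beta_t^2\,.\label{eq:beta}
\end{equation}

The density of $p$ given $X$ is at most $2^n$, so
$\Pr(B\mid X)\leqslant2^n|B|$. Given $X$, the answers form a prefix code
for $B$. Hence
\begin{equation*}
\E\log(1/|B|)\leqslant n+H(B\mid X)\leqslant n+nW_e\,.
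\end{equation*}
Jensen's inequality in (\ref{eq:beta}) now gives
$R\geqslant4^{-W_e-1}/32$, which is (\ref{eq:enc}).

\emph{A change of measure for the decoder.} Let $\omega$ be the
decoder's input stream. In the true experiment it consists of $C$
followed by fair bits. In the \emph{reference} experiment, with
expectation $\E_0$, the whole stream consists of fair bits independent
of $p$. Let $\mathcal H$ be the event that the decoder halts and outputs
a block $x$ and a length $\ell$. On $\mathcal H$ put $r=\ell+\log P(x)$.

For fixed $p$, the possible codewords form a prefix-free set. Each of
them, $c$, determines a block $x$ and has probability at most $P(x)$. On
the streams that begin with $c$, the true law of $\omega$ therefore has
density at most $2^{|c|}P(x)=2^r$ with respect to the reference law.
Thus, for every nonnegative function $f$ of $(p,\omega)$,
\begin{equation}
\E f\leqslant\E_0\bigl[2^rf\,;\,\mathcal H\bigr]\,.\label{eq:change}
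\end{equation}
From now on, $B$ is the product set determined by the decoder's probes.
In the reference experiment, given $\omega$ and the answers of a halting
run, $x$ and $\ell$ are fixed and $p$ is uniform on $B$.

\emph{Proof of (\ref{eq:dec}).} We need the Kolmogorov--Rogozin
inequality \cite[Ch.~III]{Petrov}. Write
$Q(\xi,\lambda)=\sup_y\Pr(y\leqslant\xi\leqslant y+\lambda)$.

\begin{fact}
There is an absolute constant $A$ such that, for independent random
variables $\xi_1,\ldots,\xi_n$ and numbers $0<\lambda_t\leqslant1$,
\begin{equation*}
Q\Bigl(\sum_t\xi_t,\,1\Bigr)\leqslant
A\Bigl(\sum_t\lambda_t^2\bigl(1-Q(\xi_t,\lambda_t)\bigr)\Bigr)^{-1/2}.
\end{equation*}
\end{fact}

Apply it with $p$ uniform on $B$, $\xi_t=\log p_t(x_t)$ and
$\lambda_t=\beta_t/2$. The numbers in $[0,1]$ whose logarithms lie in a
given interval of length $\lambda$ form a set of measure at most
$\lambda$. So $Q(\xi_t,\lambda_t)\leqslant1/2$. Put
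$\sigma^2=\sum_t\beta_t^2$. In the reference experiment, given $\omega$
and the answers, $r$ then lies in any unit interval with probability at
most $3A/\sigma$. By (\ref{eq:change}), for every $y$,
\begin{equation*}
\Pr(r\leqslant\log\sigma-y)\leqslant
\E_0\Bigl[\,\sum_{i\geqslant0}\sigma2^{-y-i}\cdot\frac{3A}\sigma\,;\,
\mathcal H\Bigr]\leqslant6A\,2^{-y}\,.
\end{equation*}
Integrating this tail, and then using the inequality of arithmetic and
geometric means, we get
\begin{equation*}
nR\geqslant\E\log\sigma-O(1)\geqslant
\tfrac12\log n-\tfrac1n\,\E\log(1/|B|)-O(1)\,.
\end{equation*}

Let $N$ be the number of the decoder's probes. For fixed $\omega$, the
answer sequences of halting runs are prefix-free, so
$\E_0[2^{-N}/|B|\,;\mathcal H]\leqslant1$. Take $f=2^{-r-N}/|B|$ in
(\ref{eq:change}) and apply Jensen's inequality. This gives
$\E\log(1/|B|)\leqslant nW_d+nR$. Hence
\begin{equation*}
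nR\geqslant\tfrac12\log n-W_d-R-O(1)\,.
\end{equation*}
This proves (\ref{eq:dec}) when $R\leqslant1$. For $R>1$ the bound is
trivial.

\emph{Proof of (\ref{eq:one}).} Suppose that $\gamma=1-W_d>0$, and put
$\delta=\gamma/4$. Let $\mathcal U$ be the set of indices $t$ that the
decoder never probes, so that $\E|\mathcal U|\geqslant\gamma n$. Let
$\chi_t$ be the indicator of $p_t(x_t)<\delta$. Its true mean is
$2\int_0^\delta y\,dy=\delta^2$. In the reference experiment, given
$\omega$ and the answers, the $\chi_t$ with $t\in\mathcal U$ are
independent with mean $\delta$. So (\ref{eq:change}) gives
\begin{equation*}
\E\Bigl[2^{-r}\prod_{t\in\mathcal U}
\frac{2^{-\chi_t}}{1-\delta/2}\Bigr]\leqslant1\,.
\end{equation*}
By Jensen's inequality,
$nR\geqslant\gamma n\delta/2-n\delta^2=n\gamma^2/16$. \qed

\subsection*{Theorem \ref{th:upper}}
We use a random codebook, and fix it afterwards. To each finite binary
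word $y$ attach independent integers $K_1(y),\ldots,K_n(y)$, each equal
to $i\geqslant1$ with probability $2^{-i}$. Let $x(y)$ be the block
whose $t$th symbol is digit number $K_t(y)$ of $p_t$. For fixed $p$, the
blocks $x(y)$ are independent and have law $P$.

Put $I=-\log P(X)$, $\ell_0=\lceil I\rceil$ and $\mu=\lceil\E I\rceil$.
The encoder finds the least $\ell\geqslant\ell_0$ for which some
$y\in\{0,1\}^\ell$ has $x(y)=X$, and takes the first such $y$. Since
$\Pr(\ell-\ell_0>i)\leqslant\exp(-2^i)$, and $I$ is a sum of $n$
independent terms of bounded variance,
\begin{equation}
\E(\ell-\ell_0)=O(1)\,,\qquad\E|\ell-\mu|=O(\sqrt n)\,.\label{eq:ell}
\end{equation}
The codeword will be a header followed by $y$. The purpose of the header
is to let the decoder find $\ell$. Integers $j$ of unbounded range are
written in a prefix code of length $O(1+|j|)$.

\emph{One digit.} The header gives the quotient and the remainder of
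$\ell-\mu$ modulo $\lceil\sqrt n\rceil$. The remainder goes in a fixed
field of $\frac12\log n+O(1)$ bits. The decoder computes $x(y)$ with $n$
probes. By (\ref{eq:ell}), some fixed codebook gives
\begin{equation}
nR^*(\infty,1)\leqslant\tfrac12\log n+O(1)\,.\label{eq:caseA}
\end{equation}

\emph{More digits.} Let $b$ be an integer with
$1\leqslant b\leqslant\frac12\log n$, and put
$s=\lceil2^{-b}\sqrt n\rceil$. Let $L_t$ be the length of the initial
run of equal digits of $p_t$, so that $\E L_t=2$. The first $L_t+1+b$
digits specify an interval, which we call the {\em $b$-cell\/} of $p_t$.
On this interval, each of $p_t$ and $1-p_t$ varies by a factor of at
most $1+2^{-b}$. For any block $x'$ put
\begin{equation*}
\hat I(x')=\sum_t\E\bigl[-\log p_t(X_t)\bigm|
\mbox{$b$-cell of $p_t$},\ X_t=x'_t\bigr].
\end{equation*}
Then $I-\hat I(X)$ is a sum of $n$ independent centered terms, each of
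absolute value at most $2^{1-b}$. Therefore
\begin{equation}
\E|I-\hat I(X)|\leqslant2s\,.\label{eq:hat}
\end{equation}

Define the {\em label\/} of a word $y'$ to be
$\lfloor(|y'|-\hat I(x(y')))/s\rfloor$. Put
$g=\lceil|\ell-\mu|/\sqrt n\rceil$. A {\em candidate\/} is a prefix of
$y$ whose length is at least $\mu-g\sqrt n$ and is congruent to $\ell$
modulo $s$. The word $y$ is itself a candidate, and there are at most
$2^{b+1}g+1$ candidates. The header consists of
\begin{itemize}
\item the residue $\ell\bmod s$, in $\lceil\log s\rceil$ bits;
\item the integer $g$ and the label $d$ of $y$;
\item the number $\nu$ of shorter candidates with label $d$.
\end{itemize}
The decoder reads all the $b$-cells. It examines the candidates in order
of length, computing their blocks and labels. It stops at the
$(\nu+1)$st one with label $d$, which is $y$.

By (\ref{eq:ell}) and (\ref{eq:hat}), $\E g$ and $\E|d|$ are bounded. To
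bound $\E\nu$, condition on $p$, on $X$, and on the codebook entries of
all words of length at least $\ell_0$. This fixes $y$, $g$ and $d$, and
leaves the law of the entries of shorter words unchanged. A candidate of
length $\ell'<\ell_0$ has label $d$ exactly when the value of $\hat I$
on its block lies in
\begin{equation*}
\bigl(\,\ell'-(d+1)s,\ \ell'-ds\,\bigr]\,.
\end{equation*}
These intervals are disjoint for different candidates, and all the
blocks have the same law $P$. So the probabilities add up to at most
$1$, and $\E\nu\leqslant1+\E(\ell-\ell_0)=O(1)$.

Now count the digits of $p_t$ that the decoder reads, never repeating a
probe. The cell takes $b+L_t+1$ digits. Candidates of length at least
$\ell_0$ add at most $\ell-\ell_0+1$. Under the same conditioning, each
shorter candidate asks for a digit beyond the $b$th with probability
$2^{-b}$. Together they add at most $2g+1$ digits on average.

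Thus $|C|\leqslant I+\log s+\zeta$, and the decoder makes at most
$n(b+\zeta)$ probes, where $\zeta\geqslant0$ is a random variable whose
mean is at most an absolute constant $c$. Fix a codebook for which the
conditional mean of $\zeta$ is at most $c$. We obtain
\begin{equation}
nR^*(\infty,b+c)\leqslant\tfrac12\log n-b+c+1\,.\label{eq:caseB}
\end{equation}
If $W_d<c+1$ or $n<4$, then (\ref{eq:up1}) follows from
(\ref{eq:caseA}). Otherwise it follows from (\ref{eq:caseB}) with
$b=\lfloor\min\{W_d-c,\frac12\log n\}\rfloor$.

\emph{A restricted encoder.} If $W_e<3$, sending $x$ uncoded proves
(\ref{eq:up2}). Otherwise put $v=\lfloor W_e\rfloor-3$, and let
$\tilde p_t$ be the midpoint of the $v$-cell of $p_t$. Its expansion
consists of the digits of the cell followed by $100\ldots$. The encoder
finds $\tilde p_t$ with $v+3\leqslant W_e$ probes on average.

The midpoint is the conditional mean of $p_t$. So, given $\tilde p$, the
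block $X$ has the product law $\tilde P$ with probabilities
$\tilde p_t$. Moreover,
\begin{equation*}
\E\log\frac{P(X)}{\tilde P(X)}\leqslant(\log e)\sum_t
\E\,\frac{(p_t-\tilde p_t)^2}{\tilde p_t(1-\tilde p_t)}
\leqslant n\,4^{-v}\,,
\end{equation*}
because $|p_t-\tilde p_t|\leqslant2^{-L_t-2-v}$ and
$\tilde p_t(1-\tilde p_t)\geqslant2^{-L_t-2}$.

Apply the two constructions above to $\tilde p$. Their analysis used
only that the probabilities are i.i.d.\ and that $\E L_t=2$, and both
facts remain true. Once the first $L_t+1$ digits of $p_t$ have been
read, any digit of $\tilde p_t$ costs at most one probe. So the first
construction now needs at most $4$ probes per symbol on average, and the
bound for the second is unchanged. This proves (\ref{eq:up2}). \qed

\subsection*{The corollaries}
Corollary~\ref{cor:law} follows from Theorems~\ref{th:lower}
and~\ref{th:upper}, together with $R^*\geqslant0$.

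For Corollary~\ref{cor:err}, let a new encoder run both the given
encoder and the given decoder. It sends a flag bit, followed by the
codeword if decoding succeeds and by $x$ itself if it fails. The new
code makes no errors, has redundancy at most $R+P_{\rm err}+1/n$, and
uses at most $n(W_e+W_d)$ encoder probes on average. The claim follows
from (\ref{eq:enc}). \qed

\end{document}
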